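# One-Shot Federated Stochastic Approximation under Markov Noise and Heterogeneity: Minimax Rates in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated algorithms that learn an optimal policy $N$ times faster with $N$ agents rely on repeated exchanges with a server. We ask what is possible when *each agent uploads one message and receives nothing*. We first show that one short upload gives linear speedup for contractive stochastic approximation with Markovian noise, in any norm and without smoothness, whenever the agents share a fixed point. We then determine, up to logarithmic factors, the minimax error of one-shot tabular control as a function of the number of agents, the sample size, the message length and the heterogeneity. For a common environment with effective horizon $H$, and messages of $B$ bits per state-action pair, the best possible speedup is $\min\{N,\,1+NB/H\}$. In particular, a single round attains the optimal centralized sample complexity, for which the best previous communication-efficient algorithm uses about $H$ rounds. The lower bound is information-theoretic and applies to every one-shot protocol.

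## 1 Introduction

Stochastic approximation (SA) finds the fixed point of an operator from noisy evaluations. Temporal difference (TD) learning and $Q$-learning are its main instances in reinforcement learning (RL). In both, the noise comes from a Markovian trajectory.

Khodadadian, Sharma, Joshi and Maguluri [11] introduced a federated version, in which $N$ agents run SA locally and periodically average their iterates. For agents with a common fixed point, they proved linear speedup with $N$ communication rounds. Salgia and Chi [19] later obtained the optimal sample complexity for federated $Q$-learning with $\tilde O(H)$ rounds, where $H=1/(1-\gamma)$. They also showed that local $Q$-learning with averaging needs $\tilde\Omega(H)$ rounds to gain anything from collaboration.

For TD-learning, whose operator is linear, averaging once at the end is enough [15, 22]. For control it is not, because the maximum in the Bellman operator biases every local estimate in the same direction. This leaves a basic question open: *does linear speedup for control require interaction at all?*

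We show that it does not, and we find the price of doing without it. The method is to average compressed *operators* instead of solutions. The contributions and organization are as follows.

- In Section 3, we give a one-shot algorithm for general contractive SA with Markovian noise. It has linear speedup when the fixed points coincide, and its heterogeneity error vanishes as $N$ grows.
- In Section 4, we give a sharper algorithm for tabular control. It returns a $Q$-function and a policy, and allows different behavior policies and different environments.
- In Section 5, we prove a matching lower bound for all one-shot protocols.
- In Section 6, we sketch the proofs. Complete proofs are in the appendices.

The table compares per-agent costs for accuracy $\epsilon$ in a common environment. Samples and uploads are counted per state-action pair, and logarithmic factors are omitted.

| | Samples | Rounds | Total upload |
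|---|---|---|---|
| Woo, Joshi and Chi [24] | $H^5/(N\epsilon^2)$ | $NH$ | $NH$ |
| Salgia and Chi [19] | $H^3/(N\epsilon^2)$ | $H$ | $H$ |
| Theorem 4.1 | $H^3/(N\epsilon^2)$ | $1$ | $H$ |
| Theorem 4.1 | $H^4/(N\epsilon^2)$ | $1$ | $1$ |
| One-shot optimum (Corollary 5.1) | $H^3/(\epsilon^2\min\{N,1+NB/H\})$ | $1$ | $B$ |

## 2 Related Work

**Single-node RL.** The minimax sample complexity per state-action pair is $\tilde\Theta(H^3/\epsilon^2)$ [2]. It is attained by variance reduction [21, 23] and by planning in the empirical model [1, 13]. We use the total-variance idea of [2] and the leave-one-out technique of [1, 13].

**Federated RL with repeated communication.** Woo, Joshi and Chi [24] sharpened the $Q$-learning bounds of [11]. The trade-off of [19] is surveyed in [4]. Its lower bound concerns local $Q$-learning steps combined with averaging, a class that does not contain our algorithms. Methods for average reward [8], adversarial agents [16] and heterogeneous environments [9, 17] also use several rounds.

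**One-shot learning.** Averaging local estimators works when their bias is small [25]. For TD-learning with Markovian samples, it gives mean-squared error $\tilde O(1/(NT)+1/T^2)$ after $T$ steps [22]. Han and Liu [6] use control variates to aggregate parametric models in one round. Our correction has the algebraic form used in variance reduction [10], distributed approximate Newton methods [20] and operator splitting [18]. Those methods repeatedly update one common reference point. Here each agent chooses its own reference point once.

**Communication lower bounds.** Bounds on the bits needed for distributed mean estimation appear in [3]. Our proof uses three existing tools: the one-way index problem [12], rejection sampling of messages [7], and Hadamard encoding, as in lower bounds for cut sketches [5].

## 3 One-Shot Federated Stochastic Approximation with Markovian Noise

### 3.1 Averaging solutions

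Consider $F(\theta,y)=(y,|\theta_1|/2)$ on $\mathbb R^2$, where $y$ is a fair sign. The expected operator is a contraction with fixed point $0$. An agent whose $T$ samples have mean $\bar y$ finds the empirical fixed point $(\bar y,|\bar y|/2)$. The second coordinate has expectation of order $T^{-1/2}$, and averaging over agents does not reduce it. The server therefore needs some information about how the operator varies near each local solution.

### 3.2 Averaging operators

Agent $i$ observes $T$ steps of a Markov chain $(y^i_t)$ with stationary law $\mu^i$. It has an operator $F^i(\theta,y)$ on $(\mathbb R^d,\|\cdot\|_c)$, which is $\mathbf G^i+\mathbf b^i$ in the notation of [11]. Let $\bar F^i=\mathbb E_{y\sim\mu^i}F^i(\cdot,y)$. The goal is the fixed point $\theta^*$ of $\bar F=\frac1N\sum_i\bar F^i$.

**Assumption 3.1.** The chains are independent across agents. From any state, after $\tau$ steps, chain $i$ is within total variation $1/(NT)$ of $\mu^i$.

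**Assumption 3.2.** Each $\bar F^i$ is a $\gamma_c$-contraction in $\|\cdot\|_c$, with fixed point $\theta^{i,*}$.

**Assumption 3.3.** Each $F^i(\cdot,y)$ is $A_1$-Lipschitz, where $A_1\ge1$, and $\|F^i(\theta^*,y)-\theta^*\|_c\le\sigma$.

Geometric mixing gives $\tau=O(\log NT)$. Put $H_c=1/(1-\gamma_c)$, and measure heterogeneity by $\eta^2=\frac1N\sum_i\|\theta^{i,*}-\theta^*\|_c^2$. Let $\beta\ge1$ satisfy
$$\mathbb E\Big\|\sum_lZ_l\Big\|_c^2\le\beta^2\sum_l\mathbb E\|Z_l\|_c^2$$
for all martingale differences $(Z_l)$. One can take $\beta=1$ for weighted Euclidean norms, $\beta=O(\sqrt{\log 2d})$ for the maximum norm, and $\beta=\sqrt d$ for any norm.

**Algorithm 1 (one-shot federated SA).** The inputs are $\theta_0$ and an integer $m$. Set $n=\lfloor T/(3\tau)\rfloor$, $K=\lceil2H_c\ln(NT)\rceil$ and $b=\lfloor n/K\rfloor$. Each agent keeps every $\tau$-th sample and forms three consecutive parts of size $n$.

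1. Starting from $u=\theta_0$, agent $i$ performs $K$ updates $u\leftarrow\frac1b\sum_yF^i(u,y)$, on consecutive batches of size $b$ from the first part. The result $u^i$ is its *anchor*.
2. It computes the average $g^i$ of $F^i(u^i,y)$ over the second part.
3. It takes consecutive batches $\mathcal Y^i_0,\dots,\mathcal Y^i_{K-1}$ of size $m$ from the third part. It uploads $u^i$, $g^i$ and the maps $F^i(\cdot,y)$ for $y$ in these batches.
4. The server returns $\theta_K$, where
$$\theta_{k+1}=\frac1N\sum_{i=1}^N\Big[g^i+\frac1m\sum_{y\in\mathcal Y_k^i}\big(F^i(\theta_k,y)-F^i(u^i,y)\big)\Big].$$

A sampled map is described by one transition in $Q$-learning, and by $O(d)$ numbers in linear TD-learning.

### 3.3 Main result

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and put $\Gamma=(8\beta A_1H_c)^2$. If $b\ge\Gamma$ and $\Gamma/N\le m\le b$, then*
$$\big(\mathbb E\|\theta_K-\theta^*\|_c^2\big)^{1/2}\le\frac{8\beta\sigma H_c}{\sqrt{Nn}}+2\sqrt{\frac{\Gamma}{Nm}}\Big(3\eta+\frac{8\beta\sigma H_c}{\sqrt b}\Big)+\frac{3\|\theta_0-\theta^*\|_c}{NT}.$$

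Take $\eta=0$ and $m=\lceil\Gamma\rceil$, and treat the problem parameters as constants. The mean-squared error is then $\tilde O(1/(NT))$. Each agent uploads two vectors and $O(\log NT)$ sampled maps, and $T$ need only be polylogarithmic in $N$.

Thus one upload replaces the $N$ rounds in the results of [11] on on-policy TD, off-policy tabular TD and $Q$-learning. When the fixed points differ, as in off-policy TD with function approximation, the mean-squared error has the additional term $O(\Gamma\eta^2/(Nm))$.

## 4 One-Shot Federated Reinforcement Learning

### 4.1 The control problem

There are $S$ states and $A$ actions, and $x=(s,a)$ denotes a pair. We assume $H=1/(1-\gamma)\ge2$. From now on $\|\cdot\|$ is the maximum norm, and $c,C,C_0$ are positive universal constants.

Agent $i$ has an unknown transition kernel $P^i$ and a reward $r^i$, known to it, with values in $[0,1]$. The target is the Markov decision process (MDP) with
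$$P=\tfrac1N\textstyle\sum_iP^i,\qquad r=\tfrac1N\sum_ir^i.$$
Its optimal $Q$-function $Q^*$ is the fixed point of the average of the agents' Bellman operators. We write $V^*$, $\pi^*$ and $V^\pi$ for its optimal value, an optimal policy, and the value of a policy $\pi$.

The environments are *$\kappa$-similar* if, for all $i$ and $x$,
$$|r^i(x)-r(x)|\le\kappa,\qquad d_{TV}(P^i_x,P_x)\le\kappa/H.$$
The case $\kappa=0$ is a common environment, and $\kappa=H$ imposes no restriction.

We begin with synchronous sampling: agent $i$ holds $3n$ draws from $P^i_x$ for each $x$, and all draws are independent. In a *one-shot protocol with budget $B\ge1$*, each agent sends one string of $BSA$ bits, computed from its own data. The server then outputs a $Q$-function $\hat Q$ and a policy $\hat\pi$. Shared randomness and unlimited computation are allowed.

The rate we will establish is
$$\mathcal E=H\min\left\{1,\ \sqrt{\frac{H}{Nn}}+\min\Big\{1,\ \kappa+\sqrt{\frac Hn}\Big\}\cdot\min\Big\{1,\sqrt{\frac{H}{NB}}\Big\}\right\}.\tag{1}$$
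The first term is the centralized error. The second is the error of one agent working alone, multiplied by a factor that depends only on the horizon and the total budget.

### 4.2 Algorithm and guarantee

Fix $\delta\in(0,1)$ and an integer $1\le m\le n$. Put $L=\ln(30SAH^2N^2n/\delta)$.

**Algorithm 2 (averaging compressed MDPs).**

1. Agent $i$ forms empirical kernels $\check P^i,\hat P^i,\tilde P^i$ from disjoint sets of $n$, $n$ and $m$ samples per pair.
2. If $\kappa\le1$ and $n\ge C_0HL$, it sets its anchor $U^i$ to the optimal value function of $(\check P^i,r^i)$. Otherwise it sets $U^i=0$.
3. It uploads $\tilde P^i$ and the corrected reward
$$\tilde r^i=r^i+\gamma(\hat P^i-\tilde P^i)U^i,$$
rounded toward zero to a multiple of $1/(Nn)$.
4. The server returns the optimal $Q$-function and an optimal deterministic policy of the MDP $\big(\frac1N\sum_i\tilde P^i,\frac1N\sum_i\tilde r^i\big)$.

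If $Nm<C_0HL$, the following fallback is used instead. Agent 1 uploads an optimal policy and the rounded optimal $Q$-function of $(\check P^1,r^1)$, and the server returns them.

**Theorem 4.1.** *Algorithm 2 uses $O(m\log(2S)+\log(HNn))$ bits per pair. For $\kappa$-similar environments, with probability at least $1-\delta$, both $\|\hat Q-Q^*\|$ and $\|V^*-V^{\hat\pi}\|$ are at most*
$$CH\left[\sqrt{\frac{HL}{Nn}}+\min\Big\{1,\kappa+\sqrt{\frac{HL}n}\Big\}\cdot\min\Big\{1,\sqrt{\frac{HL}{Nm}}\Big\}\right].$$
*Consequently, for every $B\ge CL$ there is a one-shot protocol with budget $B$ and error at most $CL^{3/2}\mathcal E$.*

### 4.3 Off-policy Markovian trajectories

Now let each agent follow its own behavior policy for $T$ steps, inducing an ergodic chain on all pairs. Let $\mu_{\min}$ be the smallest stationary probability among these chains, and $t_{\rm mix}$ the largest mixing time. Each agent runs Algorithm 2 on its first $3n$ transitions out of each pair.

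**Corollary 4.1.** *If $T\ge C(n+t_{\rm mix}L)/\mu_{\min}$, the bounds of Theorem 4.1 hold with probability at least $1-2\delta$. In a common environment, one upload with budget $B\ge CL$ therefore gives an $\epsilon$-accurate $Q$-function and an $\epsilon$-optimal policy with*
$$T=\tilde O\left(\frac{H^3}{N\mu_{\min}\epsilon^2}\Big(1+\frac HB\Big)+\frac{t_{\rm mix}}{\mu_{\min}}\right).$$

For this sampling model, the bound in [11] is $\tilde O(S^2H^9/(N\mu_{\min}^5\epsilon^2))$, with $N$ rounds.

*Remark.* The upload discloses $m$ transitions per pair. It reveals almost nothing about the behavior policy: its law is within total variation $\delta$ of a law that does not depend on that policy.

## 5 Lower Bound for One-Shot Protocols

**Theorem 5.1.** *Let $A=2$ and $C(H+NB\ln(2N))^2\le S\le2^H$. If $\kappa>0$, assume also $N\ge24\ln S$. For every one-shot protocol with budget $B$ under synchronous sampling, there are $\kappa$-similar environments for which*
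$$\mathbb P\big(\|\hat Q-Q^*\|\ge c\,\mathcal E/\ln^4S\big)\ge1/3.$$
*The same statement holds with $\|V^*-V^{\hat\pi}\|$ in place of $\|\hat Q-Q^*\|$.*

Together, Theorems 4.1 and 5.1 identify (1) as the minimax rate. Solving for $n$ gives the optimal speedup.

**Corollary 5.1.** *Let $\kappa=0$ and $B\ge CL$, let $S$ and $A$ be as in Theorem 5.1, and let $\epsilon<cH\min\{1,\sqrt{H/(NB)}\}/\ln^4S$. The number of samples per pair that each agent needs for accuracy $\epsilon$ in one shot is*
$$\tilde\Theta\left(\frac{H^3}{\epsilon^2\,\min\{N,\ 1+NB/H\}}\right).$$

Up to logarithmic factors, there are three regimes:

- If $NB\le H$, collaboration gives no speedup.
- If $H/N\le B\le H$, the speedup is $NB/H$.
- If $B\ge H$, one upload is as good as pooling all the data.

Heterogeneity adds an error floor $H\min\{1,\kappa\}\min\{1,\sqrt{H/(NB)}\}$. More local data cannot remove this floor, but more agents can.

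## 6 Proof Sketch

### 6.1 Why the local bias disappears

In Algorithm 1, the average of $F^i(\theta,y)-F^i(u^i,y)$ estimates $\bar F^i(\theta)-\bar F^i(u^i)$, and $g^i$ estimates $\bar F^i(u^i)$. The anchor cancels in expectation, however biased it is. Its error affects only the variance, through a term proportional to $\|\theta-u^i\|_c^2/(Nm)$. An anchor with squared error $1/T$ thus contributes $1/(NT)$.

### 6.2 Obtaining the optimal dependence on the horizon

Contraction alone would turn an anchor error $D$ into a final error $DH/\sqrt{Nm}$. We need $D\sqrt{H/(Nm)}$.

The key observation is that the anchors and the server's solution are all *exact* optimal value functions for the true kernel, with perturbed rewards. Along a policy that is optimal for one of two such functions, their difference is nearly a supermartingale. Its one-step variances then sum to $O(D^2)$ instead of $HD^2$. The argument needs no action gap and no agreement between the agents' greedy policies.

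### 6.3 Why one round costs bits

In our hard MDP, the optimal value depends on one entry of a large table of transition probabilities. The relevant entry is selected by two slightly better terminal states. The pooled data may identify these states, but a single agent's data cannot.

We show that the messages must then, in effect, describe the whole table. The table holds more than $NB$ bits per pair, and the selected entry changes the value by about $D\sqrt{H/(NB)}$, where $D$ is the advantage of the two terminal states.

## 7 Conclusion

Linear speedup in nonlinear federated SA does not require interaction. For tabular control, the minimax one-shot error is (1), up to logarithmic factors. In a common environment, $\tilde\Theta(H)$ bits per pair are necessary and sufficient for the centralized rate at small $\epsilon$.

The lower bound is proved for synchronous sampling and polynomially large state spaces. Corollary 4.1 requires each agent to cover all pairs, as in [11], whereas [24] needs only collective coverage. We do not claim that the powers of $H_c$ in Theorem 3.1 are optimal.

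# Appendices

Appendix A proves Theorem 3.1. Appendix B proves Theorem 4.1 and Corollary 4.1. Appendix C proves Theorem 5.1 and Corollary 5.1.

## A Analysis of One-Shot Federated Stochastic Approximation

Write $\|X\|_{L^2}=(\mathbb E\|X\|_c^2)^{1/2}$ and $Y_l^i=y^i_{l\tau}$. Let $\mathcal F_l$ be generated by all $Y^i_{l'}$ with $0\le l'\le l$.

**Lemma A.1.** *Let $I\subseteq[N]$ and $p\le n$. For $i\in I$, let $f^i$ be an $\mathcal F_l$-measurable random map with $\sup_y\|f^i(y)\|_c\le D_i$. Then*
$$\Big\|\frac1{|I|p}\sum_{i\in I}\sum_{l'=l+1}^{l+p}\big(f^i(Y^i_{l'})-\mu^if^i\big)\Big\|_{L^2}\le\frac{4\beta}{\sqrt{|I|p}}\Big(\frac1{|I|}\sum_{i\in I}\mathbb ED_i^2\Big)^{1/2}.$$

*Proof.* Reveal the samples in order of time, breaking ties by agent. By Assumption 3.1, the conditional law of each sample is within total variation $1/(NT)$ of $\mu^i$. Each summand is therefore a martingale difference of norm at most $2D_i$, plus a remainder of norm at most $2D_i/(NT)$. Apply the definition of $\beta$ to the former and the triangle inequality to the latter. Finally, use $1/(NT)\le\beta/\sqrt{|I|p}$. ∎

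*Proof of Theorem 3.1.* Let $R=\|\theta_0-\theta^*\|_c$. The choice of $K$ gives $(1-\frac1{2H_c})^K\le\frac1{NT}$.

**The anchors.** Fix $i$ and put $\eta_i=\|\theta^{i,*}-\theta^*\|_c$. Let $d_k$ be the $L^2$ distance from the $k$-th local iterate $u_k$ to $\theta^{i,*}$. Apply Lemma A.1 with $I=\{i\}$ and $f^i=F^i(u_k,\cdot)-\theta^*$. This gives
$$d_{k+1}\le\gamma_cd_k+\frac{4\beta}{\sqrt b}(\sigma+A_1\eta_i+A_1d_k).$$
Since $4\beta A_1/\sqrt b\le1/(2H_c)$, iterating yields
$$d_K\le\frac{R+\eta_i}{NT}+\frac{8\beta\sigma H_c}{\sqrt b}+\eta_i.$$
Hence
$$D:=\Big(\frac1N\sum_i\mathbb E\|u^i-\theta^*\|_c^2\Big)^{1/2}\le3\eta+\frac{8\beta\sigma H_c}{\sqrt b}+\frac R{NT}.\tag{2}$$

**The server.** Write $\theta_{k+1}=\bar F(\theta_k)+\varepsilon+\varepsilon_k$. Here $\varepsilon=\frac1N\sum_i(g^i-\bar F^i(u^i))$, and $\varepsilon_k$ is the centered average of $F^i(\theta_k,\cdot)-F^i(u^i,\cdot)$ over the $k$-th batches.

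The anchors are $\mathcal F_n$-measurable, and $\theta_k$ is $\mathcal F_{2n+km}$-measurable. With $e_k=\|\theta_k-\theta^*\|_{L^2}$, Lemma A.1 gives
$$\|\varepsilon\|_{L^2}\le\frac{4\beta(\sigma+A_1D)}{\sqrt{Nn}},\qquad\|\varepsilon_k\|_{L^2}\le\frac{4\beta A_1(e_k+D)}{\sqrt{Nm}}.$$
Since $m\le n$ and $Nm\ge\Gamma$,
$$e_{k+1}\le\Big(1-\frac1{2H_c}\Big)e_k+\frac{4\beta\sigma}{\sqrt{Nn}}+\frac{8\beta A_1D}{\sqrt{Nm}}.$$
Thus $e_K\le\frac R{NT}+\frac{8\beta\sigma H_c}{\sqrt{Nn}}+2D\sqrt{\Gamma/(Nm)}$. Substituting (2) completes the proof. ∎

## B Analysis of One-Shot Federated Reinforcement Learning

### B.1 Preliminaries

A deterministic policy and an initial state $s_0$ define an occupancy measure under $P$,
$$\omega(f)=\mathbb E\sum_{t\ge0}\gamma^tf(s_t,a_t),$$
of total mass $H$. For a function $e$ on states, put $\partial e(s,a)=e(s)-\gamma P_{s,a}e$. Telescoping gives
$$\omega(\partial e)=e(s_0).\tag{3}$$

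Let $Q_\zeta$ and $V_\zeta$ be the optimal functions of the MDP $(P,r+\zeta)$. The Bellman equation gives two facts.

- **(F1)** We have $\partial V_\zeta\ge r+\zeta$, with equality at greedy actions.
- **(F2)** If an MDP $(P',r')$ has optimal functions $Q$ and $V$, then $Q=Q_\zeta$ and $V=V_\zeta$ for $\zeta=r'-r+\gamma(P'-P)V$.

**Lemma B.1.** *Let $\pi$ be greedy for $Q_\zeta$. Suppose $\omega(|\zeta|)\le X$ for all occupancy measures of $\pi$ and $\pi^*$. Then*
$$\|V_\zeta-V^*\|\le X,\qquad\|V^*-V^\pi\|\le2X,\qquad\|Q_\zeta-Q^*\|\le X+\|\zeta\|.$$

*Proof.* Evaluating $\pi^*$ and $\pi$ under the reward $r+\zeta$ gives $V^*-X\le V_\zeta\le V^\pi+X\le V^*+X$. Also, $Q_\zeta-Q^*=\zeta+\gamma P(V_\zeta-V^*)$. ∎

**Lemma B.2 (total variance).** *Suppose $\|e\|\le Z$, $\omega(|\zeta|)\le Z$, and $\partial e\ge-|\zeta|$ on the support of $\omega$. Then*
$$\frac1N\sum_i\omega(\operatorname{Var}_{P^i}e)\le\omega(\operatorname{Var}_Pe)\le24Z^2.$$
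*If $\kappa\le1$, then also $\omega(\operatorname{Var}_{P^i}e)\le28Z^2$ for every $i$.*

*Proof.* By (3), $\omega(|\partial e|)=e(s_0)+2\omega((\partial e)_-)\le3Z$. Pointwise,
$$\gamma^2\operatorname{Var}_Pe=\gamma^2Pe^2-(e-\partial e)^2\le-\partial(e^2)+2e\,\partial e.$$
Integrating and using (3) again gives $\gamma^2\omega(\operatorname{Var}_Pe)\le6Z^2$. Since $\gamma\ge1/2$, this proves the bound $24Z^2$. The first inequality holds because variance is concave in the distribution.

For the last claim, integrate
$$\operatorname{Var}_{P_x^i}e\le P^i_x(e-P_xe)^2\le\operatorname{Var}_{P_x}e+4Z^2\kappa/H.\qquad∎$$

**Lemma B.3 (reusing samples).** *Let $M\ge2L$, and let $Z_{x,l}\sim P^{(l)}_x$ be independent over all $x$ and $l\in[M]$. Consider the MDP with their empirical kernel, and a reward whose value at $x$ depends only on the samples at $x$ and has magnitude at most $H+1$. Let $V$ be its optimal value function, and put $e_l=V-U_l$ for fixed vectors $U_l$. With probability at least $1-10SAH^2Nn\,e^{-L}$, for every $x$,*
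$$\Big|\frac1M\sum_l\big(e_l(Z_{x,l})-P_x^{(l)}e_l\big)\Big|\le\sqrt{\frac{2L}{M^2}\sum_l\operatorname{Var}_{P_x^{(l)}}e_l}+\frac{2L}M\max_l\|e_l\|+\frac4{Nn}.$$

*Proof.* We use the leave-one-out argument of [1, 13]. Fix $x$. Let $Q^z$ solve the empirical Bellman equation at all other pairs, with $Q^z(x)=z$. Put $V^z=\max_aQ^z(\cdot,a)$.

The family $(V^z)$ is independent of the samples at $x$. By contraction, $\|V^z-V^{z'}\|\le|z-z'|$. Moreover, $V=V^z$ when $z$ is the empirical optimal $Q$-value at $x$, which lies in $[-2H^2,2H^2]$.

Cover this interval to within $1/(Nn)$ by at most $5H^2Nn$ points. At each point, Bernstein's inequality gives the claimed bound for $V^z$, without the last term, except with probability $2e^{-L}$. Passing from the nearest point to $V$ changes each side by at most $2/(Nn)$. A union bound finishes the proof. ∎

### B.2 Proof of Theorem 4.1

Put $\varrho=\min\{1,\kappa+\sqrt{HL/n}\}$, and take $C_0$ sufficiently large. We apply Lemma B.3 at most $N+1$ times, and Bernstein's inequality once more per pair. The total failure probability is at most $\delta$. We work on the event that all these bounds hold.

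**Step 1: the anchors.** We claim that $U^i=V_{\zeta^i}$ for some $\zeta^i$ satisfying
$$\omega(|\zeta^i|)\le D:=CH\varrho\quad\text{for every occupancy measure }\omega.\tag{4}$$

If $\kappa>1$ or $n<C_0HL$, then $U^i=0$. Take $\zeta^i=-r$. The claim holds because $\varrho\ge C_0^{-1/2}$.

Otherwise, (F2) gives $\zeta^i=r^i-r+\gamma(\check P^i-P)U^i$. Since $0\le U^i\le H$, similarity and Lemma B.3 imply
$$|\zeta^i|\le2\kappa+\sqrt{\tfrac{2L}n\operatorname{Var}_{P^i}U^i}+\tfrac{4HL}n.$$
By (F1) and $r\ge0$, Lemma B.2 applies to $U^i$ with $Z=H+\omega(|\zeta^i|)$. The Cauchy–Schwarz inequality then gives
$$\omega(|\zeta^i|)\le2H\kappa+6\sqrt{\tfrac{2HL}n}\,\big(H+\omega(|\zeta^i|)\big)+\tfrac{4H^2L}n.$$
Since $n\ge C_0HL$ and $\kappa\le1$, rearranging proves (4). By Lemma B.1, $\|U^i-V^*\|\le D$ in both cases.

**Step 2: the fallback.** Suppose $Nm<C_0HL$. If $\kappa\le1$ and $n\ge C_0HL$, then (4) gives $\|\zeta^1\|\le D$, because each pair has mass at least one under some occupancy measure. Lemma B.1 bounds both errors by $2D+1/(Nn)$. Otherwise both errors are at most $H\le CH\varrho$. This proves the error bound for the fallback, so assume $Nm\ge C_0HL$ from now on.

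**Step 3: the server's perturbation.** Let $\hat V$ be the server's optimal value function. By (F2), $\hat Q=Q_\zeta$, where, up to a rounding error of $1/(Nn)$,
$$\zeta=\frac\gamma N\sum_i\Big[(\hat P^i-P^i)U^i+(\tilde P^i-P^i)(\hat V-U^i)\Big].$$
Define
$$v_1=\frac1N\sum_i\operatorname{Var}_{P^i}U^i,\qquad v_2=\frac1N\sum_i\operatorname{Var}_{P^i}(\hat V-U^i).$$
Apply Bernstein's inequality to the first sum in $\zeta$, conditionally on the first sets of samples. Apply Lemma B.3 to the second sum, with $M=Nm$, conditionally on the first two sets. We obtain
$$|\zeta|\le\sqrt{\frac{2Lv_1}{Nn}}+\sqrt{\frac{2Lv_2}{Nm}}+\frac{2L}{Nm}\max_i\|\hat V-U^i\|+\frac{CHL}{Nn}.\tag{5}$$

**Step 4: summing the variances.** Let $X$ be the maximum of $\omega(|\zeta|)$ over the occupancy measures of $\hat\pi$ and $\pi^*$. Lemma B.1 gives $\|\hat V-V^*\|\le X$, so $\|\hat V-U^i\|\le X+D$. We claim that each such measure satisfies
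$$\omega(v_1)^{1/2}\le6(H+D),\qquad\omega(v_2)^{1/2}\le6(X+D).\tag{6}$$

If $\kappa\le1$, we apply the last part of Lemma B.2 to each agent. If $\kappa>1$, the anchors all vanish, so the functions below do not depend on $i$ and the first part applies. The bound on $v_1$ follows from $\partial U^i\ge-|\zeta^i|$. For $v_2$ there are two cases.

- Suppose $\omega$ belongs to $\hat\pi$. On its support $\partial\hat V=r+\zeta$, so $\partial(U^i-\hat V)\ge-|\zeta^i|-|\zeta|$. Apply Lemma B.2 with $Z=X+D$.
- Suppose $\omega$ belongs to $\pi^*$. On its support $\partial V^*=r$, so $\partial(\hat V-V^*)\ge-|\zeta|$ and $\partial(U^i-V^*)\ge-|\zeta^i|$. Apply Lemma B.2 to these differences, with $Z=X$ and $Z=D$ respectively. Combine the bounds by Minkowski's inequality.

**Step 5: conclusion.** Integrate (5), and use Cauchy–Schwarz, (6) and $D\le CH$. This gives
$$X\le CH\sqrt{\frac{HL}{Nn}}+\Big(6\sqrt{\frac{2HL}{Nm}}+\frac{2HL}{Nm}\Big)(X+D).$$
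The coefficient of $X$ on the right is at most $1/2$. Hence
$$X\le CH\sqrt{\frac{HL}{Nn}}+CD\sqrt{\frac{HL}{Nm}}.$$
Since $v_1\le H^2$ and $v_2\le(X+D)^2$, (5) gives a bound of the same form on $\|\zeta\|$. Lemma B.1 now proves both error bounds.

For each pair, a message contains $m$ states and one of $O(HNn)$ reward values, which gives the stated length. The fallback message is within the same bound. For the last assertion, take $m=\min\{n,\lfloor B/(CL)\rfloor\}$ and clip $\hat Q$ to $[0,H]$. When $m=n$, the second error term is at most the first. ∎

### B.3 Proof of Corollary 4.1

For each agent and pair, draw in advance an infinite independent sequence from $P^i_x$. Generate the trajectory by using the next unused entry whenever $x$ is visited. This produces the correct law. If every pair is visited $3n$ times, the algorithm coincides with the synchronous algorithm run on the first $3n$ entries. The law of these entries does not depend on the behavior policy, which also justifies the remark in Section 4.3.

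We use the following result [14, Lemma 8]. Consider an ergodic chain on a finite set $\mathcal X$, with stationary law $\mu$ and any initial state. If $T\ge Ct_{\rm mix}\mu_{\min}^{-1}\ln(4|\mathcal X|/\delta')$, then with probability at least $1-\delta'$ each $x$ is visited at least $T\mu(x)/2$ times in $T$ steps.

Taking $\delta'=\delta/N$ proves the first claim. For $\kappa=0$, the second follows from $\mathcal E^2\le\frac{2H^3}{Nn}(1+H/B)$. ∎

## C Lower Bound for One-Shot Protocols

Put $\iota=\ln(100N)$ and $J=\lceil5\iota\rceil$. Choose three powers of two:

- $h\in(H/2,H]$;
- $k$, the smallest one with $k\ge\max\{h,1600NJB\}$;
- $W\in(S/8,S/4]$.

The hypothesis on $S$ ensures $S\ge8k^2$. Set
$$\ell=k/h,\qquad\lambda=1/h,\qquad\Delta=(8\ell\ln S)^{-1/2}.$$
The two actions at a state are identical unless a choice is described.

### C.1 Hiding two terminal states

There are terminal states $z_w$ for $w\in[W]$ and $z'_j$ for $j\in[k]$. An index $\star=(w^*,j^*)$ *marks* the two states $z_{w^*}$ and $z'_{j^*}$. Let $Y^i$ consist of agent $i$'s rewards and samples at terminal states. We give two constructions, each with the following properties for known numbers $v_0$ and $g$.

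- **(T1)** With probability at least $1-S^{-2}$, the marked states have value $v_0+g$, and all other terminal states have value at most $v_0$.
- **(T2)** The $Y^i$ are independent with a common law $\nu_\star$. There is a law $\nu_0$, not depending on $\star$, such that $\Lambda_\star=d\nu_\star/d\nu_0$ satisfies $\nu_\star(\Lambda_\star>4)\le1/(100N)$.

In both constructions, $\nu_0$ is the law when no state is marked.

**Hiding by sampling noise.** Every terminal state pays reward $1$. It moves to an absorbing state of reward $0$ with probability $1/H$, and otherwise stays put. At marked states this probability is $(1-\rho)/H$, where
$$\rho=\tfrac1{12}\min\{1,\sqrt{H/(n\iota)}\}.$$
Then (T1) holds surely, with
$$v_0=\frac H{1+\gamma},\qquad g=\frac H{1+\gamma(1-\rho)}-v_0\ge\frac{H\rho}8.$$

An agent has $n'=12n$ samples at the marked states. If $E$ of them are exits, then
$$\ln\Lambda_\star=E\ln(1-\rho)+(n'-E)\ln\Big(1+\frac\rho{H-1}\Big)\le\frac{\rho H}{H-1}\Big(\frac{n'}H-E\Big).$$
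By Chernoff's bound, $E\ge(1-\rho)n'/H-\sqrt{2\iota n'/H}$ with $\nu_\star$-probability at least $1-e^{-\iota}$. On this event,
$$\ln\Lambda_\star\le2\rho^2n'/H+2\rho\sqrt{2\iota n'/H}\le1.$$
This proves (T2). All agents have the same environment.

**Hiding by heterogeneity.** Suppose $\kappa>0$, and let $\kappa'=\min\{1,\kappa\}$. Terminal states are absorbing. Every agent has reward $\kappa'$ at the marked states. Its rewards at the other terminal states are independent and uniform on $\{0,\kappa'\}$.

The environments are $\kappa$-similar, and $\Lambda_\star\le4$. Take $v_0=3H\kappa'/4$ and $g=H\kappa'/4$. By Hoeffding's inequality, (T1) fails with probability at most $Se^{-N/8}\le S^{-2}$.

### C.2 Encoding a table in the transitions

Identify $j\in[k]$ with a pair $(b,t)\in[h]\times\{0,1\}^{\log_2\ell}$. Introduce $2k$ *pool states*
$$u=(b',t_0,t')\in[h]\times\{0,1\}\times\{0,1\}^{\log_2\ell}.$$
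Define
$$\chi_j(u)=\mathbf 1\{b=b'\}(-1)^{t_0+\langle t,t'\rangle},\qquad E_j=\{u:\chi_j(u)=1\}.$$
The functions $\chi_j$ are orthogonal, sum to zero on each block, and have squared Euclidean norm $2\ell$.

Let $\xi=(\xi_{w,j})$ be a table of $Wk$ independent fair signs, and set
$$p_w(u)=\frac1{2k}\Big(1+\Delta\sum_j\xi_{w,j}\chi_j(u)\Big).$$
The inner sum has $\ell$ nonzero terms. By Hoeffding's inequality and a union bound, every $p_w$ is a probability vector, except with probability $2kW\cdot2S^{-4}\le2S^{-2}$. On the exceptional event, replace all $p_w$ by the uniform distribution. Outside it, $\mathbf 1_{E_j}=(\chi_j^2+\chi_j)/2$ gives
$$p_w(E_j)=\tfrac\lambda2(1+\Delta\xi_{w,j}).\tag{7}$$

The nonterminal part of the MDP is common to all agents and forms the following cycle.

1. From a hub state $o$, the controller chooses a state $w\in[W]$ by $q_1=\log_2W$ binary decisions.
2. From $w$, the process moves to $z_w$ with probability $\lambda$. Otherwise it moves to a pool state $u\sim p_w$.
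3. From $u$, the controller chooses $j\in[k]$ by $q_2=\log_2k$ binary decisions. The last decision leads to $z'_j$ if $u\in E_j$, and back to $o$ otherwise.

Every step of this cycle pays $v_0/H$. Its length is $q=q_1+1+q_2\le2\log_2S\le2H$.

**Lemma C.1.** *Suppose (7) and the conclusion of (T1) hold. There are known numbers $v_-<v_+$ such that $V^*(o)=v_\pm$ when $\xi_\star=\pm1$. They satisfy*
$$v_+-v_-\ge\frac{g\Delta}{32(q+4)^2}.$$

*Proof.* Let $\Psi=V^*-v_0$ and $\phi=\Psi(o)$. On the cycle, the Bellman equation reads $\Psi(s)=\gamma\max_aP_{s,a}\Psi$. Always choosing $w^*$ and $j^*$ avoids every unmarked terminal state, so $\phi\ge0$. No terminal state has $\Psi>g$, so $\phi\le g$.

It follows that $j^*$ is an optimal choice at every pool state. Put $\alpha_1=\gamma^{q_1+1}\lambda$ and $\alpha_2=\gamma^q(1-\lambda)$. Then
$$\phi=\max_w\Big\{\alpha_1\Psi(z_w)+\alpha_2\big[\phi+p_w(E_{j^*})(g-\phi)\big]\Big\}.$$
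Replacing $w^*$ by another $w$ loses at least $\alpha_1g$ in the first term. By (7), it gains at most $\alpha_2\lambda\Delta g\le\alpha_1g$ in the second. So $w^*$ attains the maximum, and solving for $\phi$ gives
$$g-\phi=\frac{(1-\alpha_1-\alpha_2)\,g}{1-\alpha_2+\alpha_2p},\qquad p=\tfrac\lambda2(1+\Delta\xi_\star).$$

The two possible values of $p$ differ by $\lambda\Delta\ge\Delta/H$. We also have $1-\alpha_1-\alpha_2\ge1/H$ and $\alpha_2\ge\gamma^{2H}/2\ge1/32$. Each denominator is at most $q/H+2\lambda\le(q+4)/H$. Subtracting the two expressions proves the bound. ∎

Add a state $s_0$ with reward $0$. Its first action leads to $o$, and its second to an absorbing state of value $(v_++v_-)/2$. The construction uses at most $3W+2k^2\le S$ states, and we pad it with absorbing states. All rewards lie in $[0,1]$.

Put $G=\gamma(v_+-v_-)$. Either output of the protocol now reveals $\xi_\star$ if it is accurate enough:

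- If $\|\hat Q-Q^*\|<G/4$, the estimated value of the first action at $s_0$ determines $\xi_\star$.
- If $\|V^*-V^{\hat\pi}\|<G/4$, the more likely action of $\hat\pi$ at $s_0$ determines $\xi_\star$, because the wrong action loses $G/2$.

### C.3 From a protocol to a description of the table

**Lemma C.2.** *Let $\star$ be uniform and independent of $\xi$. No one-shot protocol with budget $B$ guesses $\xi_\star$ with probability greater than $0.58$.*

*Proof.* We build a string $\Sigma$ from $\xi$ without using $\star$. For each agent $i$, draw $J$ independent copies $Y^{i,1},\dots,Y^{i,J}$ from $\nu_0$. Complete each copy with fresh samples at all other states, whose laws depend on $\xi$ but not on $\star$. Compute the message that agent $i$ would send on each completed data set, and let $\Sigma$ list these messages. Its length is
$$NJ\cdot2SB\le16NJBW\le Wk/100.$$

Let $Z$ consist of the shared randomness and all the $Y^{i,l}$. Then $Z$ is independent of $\xi$, and $\star$ is independent of $(\xi,Z,\Sigma)$.

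*Simulation.* Given $(\Sigma,Z,\star)$, accept each copy $Y$ independently with probability $\frac14\Lambda_\star(Y)\mathbf 1\{\Lambda_\star(Y)\le4\}$. For each agent, give the server the message of its first accepted copy, or an arbitrary message if there is none.

By (T2), a copy is accepted with probability at least $1/5$. An agent therefore has no accepted copy with probability at most $e^{-J/5}\le1/(100N)$. An accepted copy has law $\nu_\star(\cdot\mid\Lambda_\star\le4)$, which is within total variation $1/(100N)$ of $\nu_\star$. Hence, given $\xi$, $\star$ and the shared randomness, the $N$ simulated messages are within total variation $0.02$ of the real ones.

*Information bound.* The signs are independent, so, measuring information in bits,
$$\frac1{Wk}\sum_{w,j}I(\xi_{w,j};\Sigma,Z)\le\frac{I(\xi;\Sigma\mid Z)}{Wk}\le\frac1{100}.$$
Suppose a guess of $\xi_\star$ from $(\Sigma,Z,\star)$ and independent coins succeeds with probability $p$. By Fano's inequality and concavity, the binary entropy of $p$ is at least $0.99$, so $p\le0.56$. Adding the simulation error proves the lemma. ∎

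### C.4 Proof of Theorem 5.1

Fix one of the two error criteria, and put $\psi=\min\{1,\sqrt{H/(NB)}\}$. Suppose that, on every instance of one of the constructions, the protocol has error below $G/4$ with probability greater than $2/3$. It then guesses $\xi_\star$ with probability at least $\frac23(1-3S^{-2})>0.58$. This contradicts Lemma C.2.

Since $J,\iota,q=O(\ln S)$, we have $\Delta\ge c\psi/\ln S$. Lemma C.1 gives $G\ge cg\psi/\ln^3S$. The two constructions therefore force, with probability at least $1/3$ on some instance, errors of at least
$$\frac{cH\psi}{\ln^4S}\min\Big\{1,\sqrt{\frac Hn}\Big\}\qquad\text{and}\qquad\frac{cH\psi}{\ln^4S}\min\{1,\kappa\},\tag{8}$$
respectively.

The centralized term follows from the standard two-point argument [2]. Use one terminal state from the first construction, with $\rho=\frac1{12}\min\{1,\sqrt{H/(Nn)}\}$, and mark it with probability $1/2$. Let $s_0$ choose between this state and an absorbing state of value $v_0+g/2$. An error below $\gamma g/4$ reveals whether the state is marked.

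The Kullback–Leibler divergence between the two laws of the pooled data is at most $6Nn\rho^2/(H-1)\le1/12$. By Pinsker's inequality, no test succeeds with probability $2/3$. This forces error at least
$$cH\min\{1,\sqrt{H/(Nn)}\}.\tag{9}$$

The largest of the three bounds in (8) and (9) is at least $c\,\mathcal E/(3\ln^4S)$. ∎

### C.5 Proof of Corollary 5.1

For $\kappa=0$ we have $\mathcal E\le\sqrt{H^3/n}\,(N^{-1/2}+\psi)$, with equality whenever $\mathcal E<H\psi$. By Theorem 5.1, accuracy $\epsilon$ requires $\mathcal E\le\epsilon\ln^4S/c<H\psi$, so equality holds. By Theorem 4.1, the condition $CL^{3/2}\mathcal E\le\epsilon$ is sufficient.

The required sample size is therefore $\tilde\Theta\big(H^3(1/N+\psi^2)/\epsilon^2\big)$. Finally, $1/N+\psi^2$ is within a constant factor of $1/\min\{N,1+NB/H\}$. ∎
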